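# Sharp Misclustering Rates for Joint Spectral Clustering in Multilayer Degree-Corrected Stochastic Blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks observed on a common vertex set often share their communities but not their degrees. The multilayer degree-corrected stochastic blockmodel describes such data, and the DC-MASE algorithm of Agterberg, Lubberts and Arroyo estimates its communities. This paper gives a sharp analysis of that algorithm. For $L$ networks on $n$ vertices with $K$ communities, degrees of order $d$ and community separation $\lambda$, we weaken their signal condition from $\lambda^3d\gtrsim K^8\log n$ to $\lambda^2d\gtrsim K^3(1+\log(n)/d)$. We also improve their error bound from $2K\exp(-cL\lambda^3d/K^4)+O(n^{-10})$ to $\exp(-cL\lambda^2d/K)$, which is minimax optimal up to the constant $c$. The general bound allows unbounded degree heterogeneity, rank-deficient layers and any number of layers. For weakly separated communities we find the exact error exponent of every vertex. For two communities with edge probabilities $p>q$, we show that DC-MASE attains the exact minimax exponent for every $L$ when $p/q\le4$, and misses it for every $L\ge2$ when $p/q>e^2$.

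## 1 Introduction

Community detection seeks groups of vertices that connect to the rest of a network in the same way. Vertices in one group can have very different degrees, and the degree-corrected stochastic blockmodel (Karrer and Newman, 2011) accounts for this with one parameter per vertex. When several networks, or *layers*, are observed on the same vertices, both these parameters and the connectivity between groups may change from layer to layer.

Agterberg, Lubberts and Arroyo (2025), henceforth ALA, proposed the *degree-corrected multiple adjacency spectral embedding* (DC-MASE) for this setting. Their main theorem bounds its misclustering error by a term exponentially small in $L$, plus $O(n^{-10})$. However, their assumptions force the exponent to be at least of order $L\log n$. With homogeneous degrees, each layer could then be clustered perfectly by itself. The theorem therefore leaves open how DC-MASE behaves when the layers have to be combined, and whether it combines them efficiently.

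We address both questions without changing the algorithm. Our contributions are the following.

- We prove a vertex-wise exponential bound under a weaker signal condition. It implies the main theorem of ALA and covers degrees as small as order $\sqrt{\log n}$. For comparable layers its exponent has the optimal dependence on $L$, $\lambda$, $d$ and $K$.
- We allow each vertex to change community, or to have arbitrarily small degree, in a fraction of the layers. This removes a condition $L\ge n/K^7$ that ALA suspected to be unnecessary.
- For weakly separated communities we prove upper and lower bounds with the same leading constant in the exponent. They quantify exactly what DC-MASE loses on heterogeneous layers.
- For two well-separated communities we show that the optimality of DC-MASE depends on the ratio of the edge probabilities.

Section 2 recalls the model and algorithm, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the appendices.

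### 1.1 Related Work

For one network, Lei and Rinaldo (2015) proved polynomial error rates for spectral clustering, and Jin, Ke and Luo (2022) proved exponential rates under degree correction. Abbe et al. (2020) showed that the second eigenvector is optimal for two equal communities of logarithmic degree, at any fixed ratio $p/q$. Zhang (2023) found the exact exponent of degree-trimmed spectral clustering in sparse blockmodels with fixed $K$. Zhou (2026) studies a spectral likelihood-ratio method with optimal rates.

For multiple networks without degree corrections, minimax exponents were obtained by Paul and Chen (2016) and Chen, Liu and Ma (2022), extending Zhang and Zhou (2016). Zheng and Tang (2022) proved exact recovery at degrees $\omega(\log n)$ for the embedding of Arroyo et al. (2021). Methods based on summed squared adjacency matrices (Lei and Lin, 2023; Xie, 2024; Qing, 2024) tolerate sparser layers than we do, but their theory needs a subspace common to all layers. Layer-specific degree corrections destroy that subspace. For our model the closest work, and the best earlier bound we know of, is ALA. Park and Arroyo (2026) extend their approach to mixed memberships.

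Our proof keeps the two-stage organization of ALA and uses the leave-one-out device of Abbe et al. (2020). The idea of replacing maximum norms by high moments appears in Abbe, Fan and Wang (2022), and the truncation of eigenvector rows appears in Zhang (2023).

### 1.2 Notation

For a matrix $M$, we write $M_{i\cdot}$ for its $i$th row, viewed as a row vector, and $\|M\|$, $\|M\|_F$ for its spectral and Frobenius norms. For symmetric $M$, the matrices $|M|$ and $\operatorname{sgn}(M)$ are defined through the eigenvalues, with $\operatorname{sgn}(0)=0$. The semidefinite order is $\preceq$. For a random vector $X$, put $\|X\|_{L^k}=(\mathbb E\|X\|^k)^{1/k}$. The constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constant $\beta$ below, unless stated otherwise. Limits are taken as $n\to\infty$, uniformly over vertices, communities and layers.

## 2 The Multilayer Degree-Corrected SBM

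**Definition 1 (Multilayer DCSBM).** Let $z:[n]\to[K]$, with $K\ge2$, have membership matrix $Z\in\{0,1\}^{n\times K}$ and communities $\mathcal C(r)$ of sizes $n_r$. The symmetric matrices $A_1,\dots,A_L$ have independent Bernoulli entries on and above the diagonal, with
$$P_l:=\mathbb EA_l=\Theta_lZB_lZ^\top\Theta_l .$$
Here $\Theta_l=\operatorname{diag}(\theta^{(l)})$ has positive diagonal, and $B_l$ is symmetric of rank $K_l\le K$.

We write $E_l=A_l-P_l$, $m=n/K$ and $\tau_l=\|\theta^{(l)}\|^2/K$.

### 2.1 Degree-Corrected Multiple Adjacency Spectral Embedding

**Algorithm 1 (DC-MASE; ALA).**

1. For each $l$, let $(\hat U_l,\hat\Lambda_l)$ be the $K_l$ eigenpairs of $A_l$ of largest modulus. Scale each nonzero row of $\hat X_l=\hat U_l|\hat\Lambda_l|^{1/2}$ to unit length, and call the result $\hat Y_l$.
2. Let $\mathcal U$ contain the $K$ leading left singular vectors of $\mathcal Y=[\hat Y_1,\dots,\hat Y_L]$.
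3. Find $K$ centers for the rows of $\mathcal U$ whose $K$-means cost is within a factor $\beta$ of the minimum. Let $\hat z(i)$ be the index of the center nearest to $\mathcal U_{i\cdot}$.

The loss is $\ell(\hat z,z)=\min_\pi n^{-1}\sum_i\mathbb I\{\hat z(i)\ne\pi(z(i))\}$, where $\pi$ ranges over permutations. Vertex $i$ is *misclustered* if it is counted under the minimizing permutation.

To describe the population version of the algorithm, define $K\times K$ matrices by
$$|P_l|=\Theta_lZS_lZ^\top\Theta_l,\qquad D_l=\operatorname{diag}(S_l),\qquad H_l=D_l^{-1/2}S_lD_l^{-1/2}.$$
Then $H_l$ is the Gram matrix of the $K$ unit vectors obtained by applying Step 1 to $P_l$. The *total separation* is
$$\gamma=\lambda_{\min}(H),\qquad H=\sum_lH_l .$$

## 3 Main Results

**Assumption 1 (Regularity).** For a constant $\beta\ge1$ and all $r,l$, the ratios $n_r/m$ and $\|\theta^{(l)}_{\mathcal C(r)}\|^2/\tau_l$ lie in $[1/\beta,\beta]$. Each $B_l$ has unit diagonal and entries in $[0,\beta]$. Its nonzero eigenvalues have modulus at least $\lambda_l\in(0,1]$.

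This is the regularity assumption of ALA without the full-rank requirement. We have made explicit two conventions that their proofs also use: the entries of $B_l$ are bounded, and vertices are assigned to their nearest center.

If every $B_l$ is positive definite, then $\gamma\ge\sum_l\lambda_l$. If every $B_l$ is invertible, then $\gamma\gtrsim K^{-1/2}\sum_l\lambda_l$ (Lemma A.1).

**Assumption 2 (Signal strength).** There are $\nu\ge\log n$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant, such that the noise levels
$$\Delta_l^2=\frac{K^3}{\|\theta^{(l)}\|^2}\left(\frac{\theta^{(l)}_{\max}}{\theta^{(l)}_{\min}}+\frac{\nu}{n(\theta^{(l)}_{\min})^2}\right)$$
satisfy $\Delta_l\le\varepsilon\lambda_l$ for every $l$, and $\sum_l\Delta_l\le\varepsilon\gamma$.

The algorithm does not use $\nu$ or $\varepsilon$. The weakest form of the assumption has $\nu=\log n$ and $\varepsilon=\varepsilon_0$.

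**Example 1 (A low-degree vertex).** Suppose that $K$, $\lambda_l$ and $\gamma/L$ are of order one. In each layer let one degree correction equal $a<1$ and the others equal $1$. Assumption 2 holds for $a\ge C\sqrt{\log n}/n$, whereas ALA require $a\ge\sqrt{\log(n)/n}$.

**Example 2 (Comparable layers).** Call the layers *$(\lambda,d)$-comparable* if $\gamma\ge L\lambda/\beta$ and, for all $l$,
$$\theta^{(l)}_{\max}\le\beta\theta^{(l)}_{\min},\qquad d\le\|\theta^{(l)}\|^2\le\beta d,\qquad\lambda\le\lambda_l\le\beta\lambda .$$
Assumption 2 then holds as soon as
$$\mathrm{SNR}:=\frac{\lambda^2d}{K^3(1+\log(n)/d)}\ge C .$$
The corresponding condition of ALA is $\lambda^3d\ge CK^8\log n$.

### 3.1 Misclustering Error Rate and Perfect Clustering

For vertex $i$ and layer $l$, define
$$\sigma_{il}^2=\frac{\max_r\|\theta^{(l)}_{\mathcal C(r)}\|_3^3}{\theta^{(l)}_i\tau_l^2},\qquad b_{il}=\frac{\theta^{(l)}_{\max}}{\theta^{(l)}_i\tau_l},\qquad\chi_l^2=\min\Big\{1,\ \lambda_l+\gamma\|H^{-1/2}H_lH^{-1/2}\|\Big\}.$$
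The first two measure the variance of the vertex's embedding and the influence of a single edge. The third measures the leverage of the layer.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, and put*
$$I_i=\frac{\gamma^2}{\sum_l(\sigma_{il}^2+\varepsilon^2b_{il})},\qquad I_i'=\gamma\min_l\frac{\lambda_l}{\chi_lb_{il}},\qquad p_0=e^{-10\nu\lceil\varepsilon^2\gamma/K\rceil}\le n^{-10}.$$
*Then, for every $L\ge1$,*
$$\mathbb E\,\ell(\hat z,z)\le\frac{2K}n\sum_{i=1}^n\exp\big(-c\min\{I_i,I_i'\}\big)+p_0 .$$

**Corollary 3.1 (Comparable layers).** *Under Assumption 1, if the layers are $(\lambda,d)$-comparable and $\mathrm{SNR}\ge C$, then*
$$\mathbb E\,\ell(\hat z,z)\le\exp(-cL\lambda^2d/K).$$
*If also $L\lambda^2d\ge CK\log n$, the clustering is perfect with probability at least $1-n^{-9}$.*

For instance, let $K$ and $\lambda$ be fixed and $d=C\sqrt{\log n}$. A single layer then has many isolated vertices, yet order $\sqrt{\log n}$ layers suffice for perfect clustering.

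**Remark 1 (Comparison with Theorem 3.1 of ALA).** Write $\bar\lambda=L^{-1}\sum_l\lambda_l$. Among other conditions, ALA assume that each $B_l$ is invertible and that, in each layer, $\theta_{\min}\|\theta\|_1\gtrsim\log n$ and
$$C_0\frac{\theta_{\max}}{\theta_{\min}}\,\frac{K^8\theta_{\max}\|\theta\|_1\log n}{\lambda_l^2\|\theta\|^4}\le\bar\lambda$$
for a large constant $C_0$. Take $\nu=\log n$. The first condition gives $\nu/(n\theta_{\min}^2)\lesssim\theta_{\max}/\theta_{\min}$. The second then gives $\Delta_l^2\lesssim\lambda_l^2\bar\lambda/(C_0K^5\log n)$.

Since $\gamma\gtrsim L\bar\lambda/\sqrt K$, Assumption 2 holds. Since $\sigma_{il}^2\lesssim b_{il}\le\Delta_l^2$, we also have $\min\{I_i,I_i'\}\gtrsim C_0\log n$. Our entire bound is therefore $O(n^{-10})$ under their hypotheses, which implies their theorem.

The next result allows some vertices to carry wrong information, or almost none, in some layers. Let layer $l$ have its own membership function $z^{(l)}$, which is used in defining $H_l$. Choose $\theta_*^{(l)}>0$ such that at least half of the entries of $\theta^{(l)}$ are at least $\theta_*^{(l)}$. Call layer $l$ *exceptional for $i$* if $z^{(l)}(i)\ne z(i)$ or $\theta_i^{(l)}<\theta_*^{(l)}$.

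**Theorem 3.2.** *Suppose each layer satisfies Assumption 1 with its own memberships, and the community sizes of $z$ lie in $[m/\beta,\beta m]$. Suppose Assumption 2 holds with $\theta_*^{(l)}$ in place of $\theta_{\min}^{(l)}$. If every vertex has at most $\varepsilon^2\gamma/K$ exceptional layers, then*
$$\mathbb E\,\ell(\hat z,z)\le\frac1n\sum_{i=1}^n\exp\Big(-c\gamma\min_l\frac{\lambda_l}{b_{il}}\Big)+p_0,$$
*where the minimum is over layers that are not exceptional for $i$.*

When $\gamma\gtrsim L\bar\lambda$, a fraction $c\bar\lambda/K$ of each vertex's layers may be exceptional. This covers the tolerance in Theorem 3.3 of ALA without their condition $L\ge n/K^7$.

### 3.2 Exact Error Exponents and Optimality

Our benchmark is the *planted partition model*, in which layer $l$ has edge probability $p_l$ within communities and $q_l$ between them. Put
$$I^*=m\sum_l(\sqrt{p_l}-\sqrt{q_l})^2 .$$
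The following lower bound is of a known type (Zhang and Zhou, 2016; Paul and Chen, 2016). We include a proof for completeness.

**Proposition 3.1.** *Suppose $p_l\asymp q_l=o(1)$, $m\to\infty$ and $I^*/\log K\to\infty$. Every estimator has expected loss at least $e^{-(1+o(1))I^*}$ at some $z$ with $\max_r|n_r-m|\le m/I^*+2$.*

If $np_l=d$ and $q_l=(1-\lambda)p_l$, then $I^*\asymp L\lambda^2d/K$. The exponent in Corollary 3.1 thus has the optimal order.

To identify the constant, let $T_l=Z^\top\Theta_l^2Z$. For $z(i)=r$ and $s\ne r$, define
$$g_{il}=\frac{e_i^\top E_l\operatorname{sgn}(P_l)\Theta_lZT_l^{-1}D_l^{-1/2}}{\theta_i^{(l)}\sqrt{(D_l)_{rr}}},\qquad W_{is}=\sum_lg_{il}H^{-1}\,\frac{2(n_re_s-n_se_r)}{n_r+n_s}.$$
Each $W_{is}$ is an explicit linear combination of the independent centered edges at vertex $i$. Set
$$J_i=\min_{s\ne z(i)}\frac1{2\operatorname{Var}(W_{is})}.$$

**Theorem 3.3 (Weak separation).** *Suppose Assumption 1 holds and the layers are $(\lambda,d)$-comparable, with $\lambda\to0$ and $\mathrm{SNR}\to\infty$. Suppose also that $\gamma\lesssim L\lambda$, that $H_l\preceq\beta H/L$ for all $l$, and that $\max_iJ_i\lesssim L\lambda^2d/K$. Then*
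$$\mathbb P(i\text{ is misclustered})=e^{-(1+o(1))J_i},\qquad\mathbb E\,\ell(\hat z,z)=\frac1n\sum_ie^{-(1+o(1))J_i}.$$

Here $K$ may grow, $L$ is unrestricted, and there is no additive remainder.

**Corollary 3.2.** *Suppose Assumption 1 holds with $B_l=\lambda_lI+(1-\lambda_l)\mathbf 1\mathbf 1^\top$. Let the layers be $(\lambda,d)$-comparable, with $\lambda\to0$, $\mathrm{SNR}\to\infty$ and $\theta^{(l)}_{\max}\to0$. Suppose $n_r$, $\|\theta^{(l)}_{\mathcal C(r)}\|^2$ and $\|\theta^{(l)}_{\mathcal C(r)}\|_3^3$ are each $1+o(1)$ times their average over $r$. Then the conclusion of Theorem 3.3 holds with*
$$J_i=(1+o(1))\,\frac{\big(\sum_l\lambda_l\big)^2}{4K\sum_l\|\theta^{(l)}\|_3^3\big/\big(\theta_i^{(l)}\|\theta^{(l)}\|^4\big)}.$$

In the planted partition model with $d_l=np_l$, this gives
$$J_i\sim\frac{(\sum_l\lambda_l)^2}{4K\sum_l1/d_l},\qquad\text{while}\qquad I^*\sim\frac{\sum_l\lambda_l^2d_l}{4K}.$$
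DC-MASE is therefore minimax optimal, including the constant, whenever $\lambda_ld_l$ is the same in all layers. Otherwise it loses exactly the factor in the Cauchy–Schwarz inequality between these expressions. In particular, its error depends on the harmonic mean of the degrees across layers.

When the separation does not vanish, the row normalization affects the exponent.

**Theorem 3.4 (Strong separation).** *Let $K=2$ and $n_1\sim n_2$. In each layer, let the within- and between-community probabilities be $p$ and $q$, in either order. Suppose $p/q>1$ is fixed and $\sqrt{\log n}\ll np\ll n$.*

*(a) If $p/q\le4$, then $\mathbb E\,\ell(\hat z,z)=e^{-(1+o(1))I^*}$ for every sequence $L\ge1$.*

*(b) If $p/q>e^2$, there is $c>0$, depending on $p/q$, such that $\mathbb E\,\ell(\hat z,z)\ge e^{-(1-c)I^*}$ for all large $n$ and all $L\ge2$.*

In case (a), the clustering is perfect with high probability once $\liminf I^*/\log n>1$. The algorithm is not told which layers are assortative. Case (b) arises because normalization discards the number of edges a vertex has in each layer. A few misleading edges in one layer can then cancel many informative edges in another.

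### 3.3 Overview of the Proof of Theorem 3.1

**Step 1: First stage expansion.** We compare the rows of $\hat Y_l$ with $K$ data-dependent unit vectors, obtained by projecting $\hat X_l$ onto the range of $P_l$. A moment recursion controls the error at a fixed vertex, with no union bound over the other vertices.

**Step 2: Second stage expansion.** The first stage inflates the noise by $\lambda_l^{-1/2}$ in the weak directions. The second stage multiplies it by a matrix that is small in those same directions. Keeping this product intact removes the extra power of $\lambda$.

**Step 3: Aggregation.** We do not require the expansions to hold in every layer. A layer in which they fail contributes a bounded vector, and independence across layers makes many failures unlikely.

## 4 Discussion

DC-MASE attains the optimal order of the error exponent on comparable layers, and in several settings the optimal constant, without trimming or likelihood refinement. The lower bounds show that it loses efficiency on unequal layers and under very strong separation.

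Assumption 2 still asks for some signal in each layer, and we do not claim that this is necessary when $L$ is large. We have not determined the best power of $K$ in that assumption. Theorem 3.4 leaves open the range $4<p/q\le e^2$.

## Appendix A. Proof Ingredients and Proof of Theorem 3.1

We drop the indices $l$ and $i$ when they are fixed. Put $\mu_l=\lambda_l\tau_l/\beta$. Since $\theta_{\min}\|\theta\|_1\le\|\theta\|^2$ and $n\theta_{\min}^2\le\|\theta\|^2$, the assumptions give
$$\frac1\tau\le b\le\frac{\Delta^2}{K^2},\quad\sigma^2\lesssim b,\quad\theta_{\max}\|\theta\|_1+\nu\le\frac{\tau^2\Delta^2}K,\quad\mu\gtrsim\frac{K^2}{\varepsilon^2},\quad\sum_l\frac{\Delta_l^2}{\lambda_l}\le\varepsilon^2\gamma.\tag{1}$$
Let $P=U\Lambda U^\top$ be the eigendecomposition of rank $K_l$. Set $\Pi=UU^\top$ and $Q=T^{-1}Z^\top\Theta U$. Then $U=\Theta ZQ$ and $S=Q|\Lambda|Q^\top$. The matrix $M=D^{-1/2}Q|\Lambda|^{1/2}$ has unit rows, and $MM^\top=H_l$.

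**Lemma A.1 (Population properties).** *We have $|\Lambda|\succeq\mu I$, $D\succeq I$, $\|Q\|\lesssim\tau^{-1/2}$, and*
$$\|U_{j\cdot}\|\lesssim\theta_j/\sqrt\tau,\qquad\Big\|\sum_jP_{ij}U_{j\cdot}^\top U_{j\cdot}\Big\|\lesssim\theta_i^2\tau\sigma^2.\tag{2}$$
*If $B\succeq0$, then $H_l=B$. If $K_l=K$, then $\lambda_{\min}(H_l)\gtrsim\lambda/\sqrt K$.*

*Proof.* The columns of $\Theta ZT^{-1/2}$ are orthonormal, and $T_{rr}\in[\tau/\beta,\beta\tau]$. This bounds $\|Q\|$ and $\|U_{j\cdot}\|$. It also shows that $G=T^{1/2}BT^{1/2}$ has the same nonzero eigenvalues as $P$, and that $S=T^{-1/2}|G|T^{-1/2}$. Ostrowski's theorem gives $|\Lambda|\succeq\mu I$.

Next, $T_{rr}=G_{rr}\le|G|_{rr}\le\|Ge_r\|\lesssim\tau\sqrt K$, so $1\le D_{rr}\lesssim\sqrt K$. The claims about $H_l$ follow. Finally, the matrix in (2) is at most $\beta\theta_iQ^\top\operatorname{diag}(\|\theta_{\mathcal C(r)}\|_3^3)Q$. ∎

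For $z(i)=r$, we can write
$$g=\sqrt{\tau/D_{rr}}\;\tilde\eta\operatorname{sgn}(\Lambda)Q^\top D^{-1/2},\qquad\tilde\eta=\frac{e_i^\top EU}{\theta_i\sqrt\tau}.\tag{3}$$
By (2), $W_{is}$ is a sum of independent centered terms with
$$|\text{each term}|\lesssim\max_lb_{il}/\gamma,\qquad\operatorname{Var}(W_{is})\lesssim\sum_l\sigma_{il}^2/\gamma^2.\tag{4}$$

### A.1 First Stage Characterization

**Theorem A.1 (Stage I).** *For each layer there are an event $\mathcal E_l$ and a $K\times K_l$ matrix $\hat M=\hat M_l$ with unit rows, both determined by $A_l$. They satisfy $\mathbb P(\mathcal E_l^c)\le e^{-12\nu}$, $\hat M=M$ off $\mathcal E_l$, and the following.*

*(a) On $\mathcal E_l$, the matrices $\hat H_l=\hat M\hat M^\top$ and $\Xi_l=\hat Y_l-Z\hat M$ satisfy*
$$\pm(\hat H_l-H_l)\preceq C\Delta(I+H_l),\qquad\|\Xi_l\|_F^2\lesssim m\Delta^2/\lambda .$$

*(b) Fix $i$ with $z(i)=r$. There is a variable $V=V_l\ge0$, determined by $A_l$, with $\mathbb P(V>x)\le3e^{-x}$ and*
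$$\|g\|\lesssim\Delta+\sqrt{bV}+bV .$$
*For a small constant $c_2$, on $\mathcal E_l\cap\{V<c_2\lambda/b\}$ the row $\hat X_{i\cdot}$ is a positive multiple of $\hat M_{r\cdot}+\xi$, where $\|\xi\|\le1/2$ and*
$$\sqrt\lambda\,\|\xi\|+\|\xi\hat M^\top\|\lesssim\Delta+\sqrt{bV},\qquad\|\xi\hat M^\top-g\|\lesssim\Delta+\varepsilon\sqrt{bV}+\frac{bV}{\sqrt\lambda}.$$

### A.2 Second Stage Characterization

**Theorem A.2 (Stage II).** *There are an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le p_0$ and variables $\mathcal R_i\ge0$ with the following properties. On $\mathcal E$, vertex $i$ is correctly clustered if $\max_sW_{is}<1-\mathcal R_i$, and is misclustered if $\max_sW_{is}>1+\mathcal R_i$. For $0\le x\le I_i'$, with probability at least $1-2e^{-x}$,*
$$\mathcal R_i\lesssim\varepsilon+\frac\varepsilon\gamma\Big(x\sum_lb_{il}\Big)^{1/2}+\Big(\frac x{I_i'}\Big)^{1/2}.$$

### A.3 Proof of Theorem 3.1 and Corollary 3.1

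Apply Theorem A.2 with $x=c\min\{I_i,I_i'\}$. If $c$ and $\varepsilon_0$ are small, then $\mathbb P(\mathcal R_i>1/2)\le2e^{-x}$. Since $\chi_l\ge\sqrt{\lambda_l}\ge\lambda_l$, we have $\max_lb_{il}/\gamma\le1/I_i'$. Bernstein's inequality and (4) therefore give
$$\mathbb P(W_{is}\ge1/2)\le\exp(-c\min\{I_i,I_i'\}).$$
A union bound over $s$, followed by averaging over $i$, proves Theorem 3.1.

For comparable layers, $\Delta_l^2\lesssim K^3(1+\nu/d)/d$. Put $I_0=L\lambda^2d/K$. Suppose $\varepsilon^4\,\mathrm{SNR}\ge C$, and choose
$$\nu=c\,\varepsilon^2\lambda^2d^2/K^3.$$
Then $\nu\ge\log n$, Assumption 2 holds, and
$$-\log p_0\gtrsim\varepsilon^4\,\mathrm{SNR}\cdot I_0.\tag{5}$$
Take $\varepsilon=\varepsilon_0$. Since $b_{il}\lesssim K/d$, both $I_i$ and $I_i'$ are at least $cI_0$. The prefactor is absorbed because $I_0\ge K^2\,\mathrm{SNR}$. Finally, $\mathbb P(\ell>0)\le n\,\mathbb E\ell$. This proves Corollary 3.1. ∎

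## Appendix B. Proof of First Stage Characterization

### B.1 Preliminary Lemmas

We use two published inequalities.

**(F1)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let a symmetric $n\times n$ matrix have independent centered entries bounded by $a$, with variances summing to at most $v$ in each row. Its norm is $O(\sqrt v+a\sqrt x)$ with probability at least $1-ne^{-x}$.

**(F2)** (Talagrand's inequality; Bousquet, 2002.) Let $X_j\sim\mathrm{Bernoulli}(\pi_j)$ be independent, let $w_j$ be row vectors, and put $\mathcal V=\sum_j\pi_jw_j^\top w_j$. With probability at least $1-e^{-x}$,
$$\Big\|\sum_j(X_j-\pi_j)w_j\Big\|\lesssim\sqrt{\operatorname{tr}\mathcal V}+\sqrt{x\|\mathcal V\|}+x\max_j\|w_j\|.$$
By integration, the same bound with $x=k$ holds for the $L^k$ norm.

**Lemma B.1 (Spectral norm concentration).** *For a constant $C_1$, put $\delta=C_1\tau\Delta/\sqrt K$. The event*
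$$\mathcal E_l=\big\{\|E\|\le\delta,\ \ \|\Theta^{-1}E\|\le\delta\sqrt{m/\tau}\big\}$$
*has probability at least $1-e^{-12\nu}$.*

*Proof.* For $E$, apply (F1) with $x=15\nu$ and use (1). The entries of $\Theta^{-1}E$ are bounded by $1/\theta_{\min}$. Their variances sum to at most $\beta n\theta_{\max}/\theta_{\min}$ in each row and each column. Applying (F1) to the symmetric dilations of its two triangular parts gives
$$\|\Theta^{-1}E\|^2\lesssim n\theta_{\max}/\theta_{\min}+\nu/\theta_{\min}^2=m\tau\Delta^2/K .$$
The total failure probability is at most $5ne^{-15\nu}\le e^{-12\nu}$. ∎

Note that $\delta\lesssim\varepsilon\mu/\sqrt K$. Let $E$ now be any symmetric matrix with $\|E\|\le\delta$. By Weyl's inequality, $P+E$ has $K_l$ eigenvalues of modulus at least $3\mu/4$, and the others have modulus at most $\mu/4$. Let $(\hat U,\hat\Lambda)$ be the leading eigenpairs, and define
$$R(E)=(I-\Pi)\hat U=(I-\Pi)E\hat U\hat\Lambda^{-1}.\tag{6}$$
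Put $R(E)=0$ if $\|E\|>\delta$. In both cases $\|R(E)\|_F\lesssim\varepsilon$.

For $\mathcal J\subseteq[n]$, let $E^{\mathcal J}$ be $E$ with the rows and columns in $\mathcal J$ set to zero. Then $\|E^{\mathcal J}\|\le\|E\|$.

**Lemma B.2 (Leave-one-out bounds).** *Suppose $\|E\|\le\delta$, and put*
$$\omega_i=\|e_i^\top E\,R(E^{\{i\}})\|,\qquad a_i=\|e_i^\top EU\|+\omega_i+\delta\|U_{i\cdot}\|.$$
*Then $\mu\|R(E)_{i\cdot}\|\lesssim a_i$ and $\|e_i^\top ER(E)\|\le\omega_i+C\varepsilon a_i$.*

*Proof.* Let $a'=\|e_i^\top E\hat U\|+\delta\|U_{i\cdot}\|$. By (6), $\mu\|R(E)_{i\cdot}\|\le2a'$. Hence
$$\|(E-E^{\{i\}})\hat U\|\le\|e_i^\top E\hat U\|+\delta\big(\|U_{i\cdot}\|+\|R(E)_{i\cdot}\|\big)\lesssim a'.$$
By the Davis–Kahan theorem, the leading spectral projections of $P+E$ and $P+E^{\{i\}}$ differ by $O(a'/\mu)$. Therefore
$$\|e_i^\top ER(E)\|=\|e_i^\top E(I-\Pi)\hat U\hat U^\top\|\le\omega_i+C\varepsilon a'.$$
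Writing $\hat U=\Pi\hat U+R(E)$ now gives $a'\le a_i+C\varepsilon a'$, so $a'\le2a_i$. ∎

The next lemma is a variant of Rosenthal's inequality; compare Johnson, Schechtman and Zinn (1985).

**Lemma B.3.** *In the setting of (F2), let $v\ge\operatorname{tr}\mathcal V$, $k\ge2$ and $\rho\ge e^2$. Then*
$$\Big\|\sum_j(X_j-\pi_j)w_j\Big\|_{L^k}\lesssim\sqrt{\rho kv}+\Big(1+\frac k{\log\rho}\Big)\Big(\sum_j\pi_j\|w_j\|^k\Big)^{1/k}.$$

*Proof.* Let $y=\sqrt{\rho v/k}$. By (F2), the terms with $\|w_j\|\le y$ contribute $O(\sqrt{\rho kv})$. Let $\sum'$ run over the other terms. Then $\sum'\pi_j\|w_j\|\le v/y\le\sqrt{kv}$ and $\sum'\pi_j\le k/\rho$.

The count $X=\sum'X_j$ thus has $\mathbb E\rho^X\le e^k$, which gives $\|X\|_{L^k}\lesssim k/\log\rho$. By Hölder's inequality and independence,
$$\mathbb E\Big({\sum}'X_j\|w_j\|\Big)^k\le{\sum}'\|w_j\|^k\,\mathbb E[X_jX^{k-1}]\le\mathbb E(1+X)^k\,{\sum}'\pi_j\|w_j\|^k.\qquad∎$$

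From here on, $E=A-P$ again.

**Lemma B.4 (Row moments).** *There is a constant $c_1>0$ such that, for $e^2\le\rho\le\varepsilon^{-2}$ and $k=c_1\mu\log\rho$,*
$$\mathsf M:=\max_{\mathcal J,\,j}\|R(E^{\mathcal J})_{j\cdot}\|_{L^k}\lesssim\frac{\theta_{\max}\log\rho}{\sqrt\mu}.$$

*Proof.* We choose $c_1$ first and $\varepsilon_0$ afterwards. By (1), the row sums of $P$ are $O(\mu^2)$ and $\mu\gtrsim\varepsilon_0^{-2}$. We may thus assume that $k\ge2$ and that the $k$th roots of the row sums are at most $2$.

Apply Lemma B.2 to $E^{\mathcal J}$ and row $j$; if $\|E^{\mathcal J}\|>\delta$, the row is zero. By (F2) and (2),
$$\|e_j^\top E^{\mathcal J}U\|_{L^k}+\delta\|U_{j\cdot}\|\lesssim\theta_{\max}\Big(\sqrt K+\sqrt k+\frac{k+\mu}{\sqrt\tau}\Big)\lesssim\theta_{\max}\sqrt\mu\log\rho .$$
Row $j$ of $E^{\mathcal J}$ is independent of $R(E^{\mathcal J\cup\{j\}})$. Apply Lemma B.3 conditionally on the latter, with $v=C\varepsilon^2\theta_{\max}^2$, and then integrate. Since $\mathsf M$ is a maximum over all sets, this gives
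$$\|e_j^\top E^{\mathcal J}R(E^{\mathcal J\cup\{j\}})\|_{L^k}\lesssim\theta_{\max}\sqrt k+(1+c_1\mu)\mathsf M .$$
Hence $\mu\mathsf M\le C\theta_{\max}\sqrt\mu\log\rho+C(1+c_1\mu)\mathsf M$, with $C$ independent of $c_1\le1$. As $\mathsf M\le1$ is finite, the last term can be absorbed when $c_1$ and $\varepsilon_0$ are small. ∎

### B.2 Proof of Theorem A.1

**Step 1: The matrix $\hat M$.** Work on $\mathcal E_l$. Put $\Omega=U^\top\hat U$ and $\hat A=\hat U\hat\Lambda\hat U^\top$, and define
$$\hat S=Q\Omega|\hat\Lambda|\Omega^\top Q^\top,\qquad\hat D=\operatorname{diag}(\hat S),\qquad\hat M=\hat D^{-1/2}Q\Omega|\hat\Lambda|^{1/2}.$$
Expanding in the two eigenbases shows that $\||\hat A|-|P|\|_F\le\|\hat A-P\|_F$. The matrix $\hat A-P$ has rank at most $2K$ and norm at most $2\delta$. Since $\hat S-S=QU^\top(|\hat A|-|P|)UQ^\top$, we obtain
$$\|\hat S-S\|_F\lesssim\sqrt K\,\delta/\tau\lesssim\Delta .$$
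In particular $\hat D\succeq I/2$, and the diagonal matrix $\Gamma=D^{1/2}\hat D^{-1/2}-I$ has $\|\Gamma\|_F\lesssim\Delta$.

Let $v$ be a unit vector. Because $M$ has unit rows, $\|M^\top\Gamma v\|\le\|\Gamma v\|_1\le\|\Gamma\|_F$. Thus
$$v^\top\hat H_lv=\|M^\top(I+\Gamma)v\|^2+O(\Delta)=v^\top H_lv+O\big(\Delta(1+v^\top H_lv)\big).$$
This is the first claim in (a).

**Step 2: The rows.** Since $\hat U=\Theta ZQ\Omega+R(E)$, equation (6) gives, for $z(i)=r$, the identity
$$\hat X_{i\cdot}=\theta_i\hat D_{rr}^{1/2}(\hat M_{r\cdot}+\xi),\qquad\xi=\sqrt{\tau/\hat D_{rr}}\;\eta\operatorname{sgn}(\hat\Lambda)|\hat\Lambda|^{-1/2},\qquad\eta=\frac{e_i^\top(I-\Pi)E\hat U}{\theta_i\sqrt\tau}.$$
Normalizing $\hat M_{r\cdot}+\xi$ produces a vector within $2\|\xi\|$ of $\hat M_{r\cdot}$. Also $\|\Theta^{-1}U\|=\|ZQ\|\lesssim\sqrt{m/\tau}$. Therefore
$$\|\Xi_l\|_F^2\lesssim K\|\Theta^{-1}(I-\Pi)E\|^2/\mu\lesssim m\Delta^2/\lambda,$$
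which completes (a).

The moduli of the eigenvalues cancel in the product
$$\xi\hat M^\top=\sqrt{\tau/\hat D_{rr}}\;\eta\operatorname{sgn}(\hat\Lambda)\Omega^\top Q^\top\hat D^{-1/2}.$$
Applying the Davis–Kahan theorem separately to the positive and negative eigenvalues gives
$$\|\Omega\operatorname{sgn}(\hat\Lambda)\Omega^\top-\operatorname{sgn}(\Lambda)\|\le\|\operatorname{sgn}(\hat A)-\operatorname{sgn}(P)\|\lesssim\varepsilon .$$
Put $\zeta=\|\eta-\tilde\eta\Omega\|$. Comparing with (3), we find
$$\sqrt\lambda\|\xi\|+\|\xi\hat M^\top\|\lesssim\|\tilde\eta\|+\zeta,\qquad\|\xi\hat M^\top-g\|\lesssim\varepsilon\|\tilde\eta\|+\zeta.\tag{7}$$
Moreover, $\theta_i\sqrt\tau(\eta-\tilde\eta\Omega)=e_i^\top ER(E)-U_{i\cdot}U^\top E\hat U$. Lemma B.2 then yields
$$\zeta\lesssim\Delta+\varepsilon\|\tilde\eta\|+\omega_i/(\theta_i\sqrt\tau).\tag{8}$$

**Step 3: Tail bounds.** By (F2), (1) and (2), with probability at least $1-e^{-x}$,
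$$\|\tilde\eta\|\le C(\Delta+\sqrt{bx}+bx).\tag{9}$$
To bound $\omega_i$, apply Lemma B.4 with $\rho=e^2$, so that $k=2c_1\mu$. Let $R'=R(E^{\{i\}})$, and choose $y=C\theta_{\max}/\sqrt\mu\ge e\mathsf M$. Then
$$\mathbb E\sum_j|E_{ij}|\,\|R'_{j\cdot}\|\,\mathbb I\{\|R'_{j\cdot}\|>y\}\le2ye^{-k}\sum_jP_{ij}\le ye^{-c_1\mu}.$$
So the rows longer than $y$ contribute at most $y$ to $\omega_i$, except with probability $e^{-c_1\mu}$.

For the other rows, apply (F2) conditionally on $R'$, with $\operatorname{tr}\mathcal V\lesssim\varepsilon^2\theta_i\theta_{\max}$. Note that $y/(\theta_i\sqrt\tau)\lesssim b/\sqrt\lambda\le\Delta$. For $0\le x\le c_1\mu$, with probability at least $1-2e^{-x}$, we get
$$\omega_i/(\theta_i\sqrt\tau)\le C\big(\Delta+\varepsilon\sqrt{bx}+bx/\sqrt\lambda\big).\tag{10}$$

Let $V'$ and $V''$ be the smallest $x\ge0$ for which (9) and (10), respectively, hold. Set $V=\max\{V',\min(V'',c_1\mu)\}$. Then $\mathbb P(V>x)\le3e^{-x}$ for all $x$, and the bound on $\|g\|$ follows from (3).

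Since $\lambda/b\le\beta\mu$, for small $c_2$ the condition $V<c_2\lambda/b$ forces $V''\le V$. It also gives $bV/\sqrt\lambda\le\sqrt{bV}$. The remaining bounds in (b) now follow from (7)–(10). In particular, $\|\xi\|\le C(\varepsilon+\sqrt{c_2})\le1/2$. ∎

## Appendix C. Proof of Second Stage Characterization

Let $k=\lceil\varepsilon^2\gamma/K\rceil$, and let $\mathcal E$ be the event that fewer than $k$ of the events $\mathcal E_l$ fail. Since $\theta_i^2=P_{ii}\le1$, we have $\tau_l\le n$. By (1), $\varepsilon^2\gamma\ge LK^2/n$, so $L/k\le n$. Independence gives
$$\mathbb P(\mathcal E^c)\le(eLe^{-12\nu}/k)^k\le p_0 .$$
Steps 1–3 take place on $\mathcal E$.

**Step 1: The singular vectors.** Let $\mathcal M=[\hat M_1,\dots,\hat M_L]$, $\Xi=\mathcal Y-Z\mathcal M$ and $\hat H=\mathcal M\mathcal M^\top$. A failed layer has $\|\Xi_l\|_F^2\le4n$ and $\hat H_l=H_l$. Theorem A.1(a) and Assumption 2 therefore give
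$$\|\Xi\|_F^2\lesssim\varepsilon^2m\gamma,\qquad\pm(\hat H-H)\preceq C\varepsilon H.\tag{11}$$
By Weyl's inequality, the diagonal matrix $\Sigma$ of the $K$ leading singular values of $\mathcal Y$ satisfies $\Sigma^2\succeq cm\gamma I$. Put $F=\mathcal Y^\top\mathcal U\Sigma^{-2}$ and $\Phi=\mathcal MF$. Then
$$\mathcal U=\mathcal YF=Z\Phi+\Xi F,\qquad\|F\|\lesssim(m\gamma)^{-1/2},\qquad\|\Xi F\|_F\lesssim\varepsilon.\tag{12}$$
Let $N=Z^\top Z$. By (12), the singular values of $N^{1/2}\Phi$ are $1+O(\varepsilon)$. Hence there is an orthogonal matrix $\mathsf O$ with $\|\Phi-N^{-1/2}\mathsf O\|\lesssim\varepsilon/\sqrt m$.

With $\Psi=Z^\top\mathcal U\Sigma^{-2}$, we have
$$F=\mathcal M^\top\Psi+\Xi^\top\mathcal U\Sigma^{-2}.\tag{13}$$
Multiply (13) by $\hat H^{-1}\mathcal M$, whose norm is $O(\gamma^{-1/2})$. Using (11), we obtain
$$\|\Psi-H^{-1}N^{-1/2}\mathsf O\|\lesssim\varepsilon/(\gamma\sqrt m).\tag{14}$$

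Let $F_l$ be the $l$th block of rows of $F$. Suppose that $\mathcal E_l$ holds and $\chi_l<1$. Then $\hat H_l\preceq C(H_l+\lambda_lI)\preceq C'(\chi_l^2/\gamma)\hat H$ and $\|\Xi_l\|\lesssim\chi_l\sqrt m$. Since $\|\Psi^\top\hat H\Psi\|=\|\mathcal M^\top\Psi\|^2\lesssim1/(m\gamma)$, equation (13) gives
$$\|F_l\|\lesssim\chi_l/(\gamma\sqrt m).\tag{15}$$

**Step 2: The $K$-means centers.** By (12), the rows of $\Phi$ have $K$-means cost $O(\varepsilon^2)$, and hence so do the computed centers. Summing the squared triangle inequality over $\mathcal C(r)$ shows that some computed center lies within $O(\varepsilon/\sqrt m)$ of $\Phi_{r\cdot}$. The rows of $\Phi$ are at least $c/\sqrt m$ apart. We can therefore label the centers so that
$$\|\hat c_r-e_r^\top N^{-1/2}\mathsf O\|\lesssim\varepsilon/\sqrt m.\tag{16}$$
Under this labeling, a wrongly assigned vertex $j$ has $\|(\Xi F)_{j\cdot}\|\gtrsim m^{-1/2}$. There are $O(\varepsilon^2m)$ such vertices, fewer than half of the smallest community. So this labeling is the unique minimizer in the definition of $\ell$.

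**Step 3: Expansion of one row.** Fix $i$ with $z(i)=r$, and define
$$w=\sum_lg_lH^{-1},\qquad\Gamma_1=\frac1\gamma\sum_l\sqrt{b_lV_l},\qquad\Gamma_2=\frac1\gamma\sum_l\frac{\chi_lb_lV_l}{\lambda_l}.$$
We repeatedly use $\sqrt{\lambda_l}\le\chi_l\le1$. Call $l$ *regular* if $\mathcal E_l$ holds and $V_l<c_2\lambda_l/b_l$. Write $\hat m_l$ for row $r$ of $\hat M_l$, and define $u_l$ by
$$(\Xi_l)_{i\cdot}=\big(\xi_l-\langle\xi_l,\hat m_l\rangle\hat m_l\big)\,\mathbb I\{l\text{ regular}\}+u_l .$$
For regular $l$, Taylor's theorem gives $\|u_l\|\lesssim\|\xi_l\|^2$. For all other layers, $\|u_l\|\le2$. Hence, whenever $\mathcal E_l$ holds,
$$\|u_l\|\lesssim\min\{1,(\Delta_l^2+b_lV_l)/\lambda_l\}.$$

We first bound the nonlinear terms. For layers where $\mathcal E_l$ holds and $\chi_l<1$, use (15). For the remaining layers together, use the bound on $\|F\|$ and the fact that their values $\|u_l\|^2$ sum to $O(\gamma(\varepsilon^2+\Gamma_2))$. This gives
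$$\sqrt m\,\Big\|\sum_lu_lF_l\Big\|\lesssim\varepsilon+\sqrt{\Gamma_2}+\Gamma_2 .$$
The terms $\langle\xi_l,\hat m_l\rangle\hat m_l$ obey the same bound. Indeed, $|\langle\xi_l,\hat m_l\rangle|\le\|\xi_l\hat M_l^\top\|$, so their squared norms also sum to $O(\gamma(\varepsilon^2+\Gamma_2))$.

We next bound the linear terms. For regular $l$, equations (13) and (14) and Theorem A.1 give
$$\begin{aligned}\gamma\sqrt m\,\|\xi_lF_l-g_lH^{-1}N^{-1/2}\mathsf O\|&\lesssim\|\xi_l\hat M_l^\top-g_l\|+\varepsilon\|\xi_l\hat M_l^\top\|+\|\xi_l\|\Delta_l/\sqrt{\lambda_l}\\&\lesssim\Delta_l+\varepsilon\sqrt{b_lV_l}+b_lV_l/\sqrt{\lambda_l}.\end{aligned}$$
The sum defining $w$ also includes the other layers. If $V_l\ge c_2\lambda_l/b_l$, then $\|g_l\|\lesssim\Delta_l+b_lV_l/\sqrt{\lambda_l}$. In each of the at most $\varepsilon^2\gamma$ failed layers, $\|g_l\|\lesssim1+b_lV_l$.

Put $\mathcal R=\varepsilon+\varepsilon\Gamma_1+\sqrt{\Gamma_2}+\Gamma_2$. Summing these bounds yields
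$$\sqrt m\,\|\mathcal U_{i\cdot}-(e_r^\top+w)N^{-1/2}\mathsf O\|\lesssim\mathcal R,\qquad\varepsilon\|w\|\lesssim\mathcal R .$$
Together with (16), this shows that for every $s\ne r$,
$$\|\mathcal U_{i\cdot}-\hat c_r\|^2-\|\mathcal U_{i\cdot}-\hat c_s\|^2=\langle2\mathcal U_{i\cdot}-\hat c_r-\hat c_s,\hat c_s-\hat c_r\rangle=\Big(\frac1{n_r}+\frac1{n_s}\Big)\big(W_{is}-1+O(\mathcal R)\big).$$
The first claim of Theorem A.2 follows with $\mathcal R_i=C\mathcal R$.

**Step 4: The remainder.** The $V_l$ are independent and subexponential, and the $\sqrt{V_l}$ are sub-Gaussian, all with bounded norms. For weights $\alpha_l\ge0$, each of the following therefore holds with probability at least $1-e^{-x}$:
$$\sum_l\alpha_lV_l\lesssim\sum_l\alpha_l+x\max_l\alpha_l,\qquad\sum_l\alpha_l\sqrt{V_l}\lesssim\sum_l\alpha_l+\Big(x\sum_l\alpha_l^2\Big)^{1/2}.\tag{17}$$
With (1), these give $\Gamma_2\lesssim\varepsilon^2+x/I_i'$ and $\Gamma_1\lesssim\varepsilon+(x\sum_lb_l)^{1/2}/\gamma$. This proves Theorem A.2. ∎

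## Appendix D. Proof of Theorem 3.2

The choice of $\theta_*$ gives $\theta_*\|\theta\|_1\le2\|\theta\|^2$ and $n\theta_*^2\le2\|\theta\|^2$. So (1) holds up to constants for vertices with $\theta_i\ge\theta_*$. In Lemma B.1, keep only those rows of $\Theta^{-1}E$. Appendix B uses $\theta_{\min}$ nowhere else. Theorem A.1 thus holds for those rows, with $z^{(l)}$ in place of $z$.

Define $\Xi=\mathcal Y-Z\mathcal M$ using the common memberships $z$. The exceptional pairs contribute at most $4n\varepsilon^2\gamma/K=4\varepsilon^2m\gamma$ to $\|\Xi\|_F^2$. Hence (11) still holds on $\mathcal E$. So do (12) and Step 2 of Appendix C, which rely only on (11).

By (12) and (16), a misclustered vertex has $\|\Xi_{i\cdot}\|^2\gtrsim\gamma$. On the other hand, Theorem A.1(b) and the bound $\|(\Xi_l)_{i\cdot}\|\le2$ give
$$\|\Xi_{i\cdot}\|^2\lesssim\varepsilon^2\gamma+\sum_{l\text{ not exceptional for }i}b_{il}V_l/\lambda_l .$$
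The first inequality in (17), with $x=c\gamma\min_l\lambda_l/b_{il}$, completes the proof. ∎

## Appendix E. Proofs of the Exact Exponents

### E.1 Proof of Theorem 3.3 and Corollary 3.2

We use the following classical fact. Suppose a sum $W$ of independent centered terms, each bounded by $a$, has variance $v$. If $t^2/v\to\infty$ and $at/v\to0$, then $\mathbb P(W>t)=\exp(-(1+o(1))t^2/(2v))$. The upper bound is Bernstein's, and the lower bound is Kolmogorov's (Ledoux and Talagrand, 1991, Lemma 8.1).

Let $\varepsilon\to0$ so slowly that $\varepsilon^4\,\mathrm{SNR}\to\infty$. By (5), $p_0=e^{-\omega(I_0)}$. The hypotheses give $\chi_l^2\lesssim\lambda$, and hence $I_i'\gtrsim I_0/\sqrt\lambda$. Also $\sum_lb_{il}/\gamma^2\lesssim1/I_0$.

Apply Theorem A.2 with $x=a_nI_0$, where $a_n\to\infty$ and $a_n(\varepsilon^2+\sqrt\lambda)\to0$. It shows that $\mathcal R_i=o(1)$ outside an event of probability $e^{-\omega(I_0)}$. Up to this error, the probability of misclustering $i$ lies between
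$$\max_s\mathbb P(W_{is}>1+o(1))\qquad\text{and}\qquad\sum_s\mathbb P(W_{is}\ge1-o(1)).$$
By (4) and the last hypothesis, $J_i\asymp I_0\gg\log K$. The terms of $W_{is}$ are $O(\lambda/I_0)=o(1/J_i)$. Since $\operatorname{Var}(W_{is})\le1/(2J_i)$, Bernstein's inequality bounds the sum by $e^{-(1-o(1))J_i}$. Kolmogorov's bound, applied to the $s$ of largest variance, gives the matching lower bound. This proves Theorem 3.3.

In Corollary 3.2, $H_l=B_l$ and $\gamma=\sum_l\lambda_l$. The $H_l$ have common eigenvectors and comparable eigenvalues, so $H_l\preceq CH/L$. The vector $g_{il}=e_i^\top E_l\Theta_lZT_l^{-1}/\theta_i^{(l)}$ has independent coordinates, each with variance
$$(1+o(1))\,K\|\theta^{(l)}\|_3^3\big/\big(\theta_i^{(l)}\|\theta^{(l)}\|^4\big).$$
The last factor in $W_{is}$ is $e_s-e_r+o(1)$, and $H^{-1}(e_s-e_r)=(e_s-e_r)/\gamma$. This gives the stated $J_i$, which has order $I_0$, so Theorem 3.3 applies. ∎

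### E.2 Proof of Theorem 3.4

Put $d=n(p+q)/2$, $h=\frac12\log(p/q)$ and $u_0=\tanh h$. For $u\in[-1,1]$, define
$$\psi(u)=\frac u{\sqrt{u_0+u^2}},\qquad\varphi(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u),\qquad\kappa(u)=1-\frac{e^{hu-\varphi(u)}}{\cosh h}.$$
Then $I^*=Ld\,\kappa(0)$. The layers are comparable, with $\lambda\asymp1$, $\gamma\asymp L$ and $\tau_l\asymp d$. Choose $\varepsilon\to0$ and $\nu$ as in Section E.1. Then $p_0=e^{-\omega(Ld)}$ and $\mathbb P(\mathcal E_l^c)=e^{-\omega(d)}$.

**Step 1: Reduction to a sum over layers.** Fix $i$, say with $z(i)=1$. The nonzero eigenvalues of $P_l$ are asymptotic to $d$ and $\pm u_0d$. For a suitable choice of signs, the rows of $M_l$ therefore converge to $(1,\pm\sqrt{u_0})/\sqrt{1+u_0}$. Define
$$\psi_l=\frac{(\hat Y_l)_{i\cdot}\hat M_l^\top(e_1-e_2)}{2\psi(u_0)}.$$
These variables are independent, and $|\psi_l|\le1+o(1)$.

On $\mathcal E$, equations (11), (13) and (14) give $\mathcal U_{i\cdot}=\mathcal Y_{i\cdot}\mathcal M^\top H^{-1}N^{-1/2}\mathsf O+o(m^{-1/2})$. The vector $e_1-e_2$ is an eigenvector of $H$ with eigenvalue of order $L$, and $N/m\to I$. By (16), on $\mathcal E$ the vertex is correctly clustered if $L^{-1}\sum_l\psi_l>o(1)$, and misclustered if $L^{-1}\sum_l\psi_l<-o(1)$.

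**Step 2: One layer.** Let $N_+$ and $N_-$ count the neighbors of $i$ in the communities to which it connects with probability $p$ and $q$, respectively. Put $\hat u=(N_+-N_-)/(N_++N_-)$.

In Lemma B.4, fix a constant $\rho$ so large that $k\ge2d$. Apply Lemma B.3 conditionally, now with parameter $1/\varepsilon$ in place of $\rho$. This gives
$$\frac{\|\omega_i\|_{L^k}}{\theta_i\sqrt\tau}\lesssim\sqrt\varepsilon+\frac1d+\frac1{\log(1/\varepsilon)}=o(1).$$
Now use Markov's inequality, (8) and (9). Outside an event of probability $O(e^{-2d})$, the event $\mathcal E_l$ holds, $\|\tilde\eta\|=O(1)$ and $\zeta=o(1)$.

Here $H_l$ is well conditioned and $\hat H_l=H_l+o(1)$. After an orthogonal change of basis, we thus have $\hat M=M+o(1)$. By (7), in that basis,
$$\hat M_{1\cdot}+\xi=\frac{e_i^\top AU\operatorname{sgn}(\Lambda)|\Lambda|^{-1/2}}{\theta_i\sqrt{D_{11}}}+o(1)=\frac1{d\sqrt{1+u_0}}\Big(N_++N_-,\ \frac{N_+-N_-}{\sqrt{u_0}}\Big)+o(1).$$
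So outside the same event, $N_++N_-=O(d)$. Moreover, for any fixed $\alpha>0$,
$$\psi_l=\psi(\hat u)+o(1)\qquad\text{whenever }N_++N_-\ge\alpha d.\tag{18}$$

Since $1\ll d\ll n$, Stirling's formula gives, for integer values $xd(1\pm u)/2$ with $x$ bounded,
$$\mathbb P\big(N_\pm=xd(1\pm u)/2\big)=\exp\Big(-d\Big[1-x+x\log\frac x{1-\kappa(u)}+o(1)\Big]\Big).\tag{19}$$
The minimum of the bracketed rate over $x$ is $\kappa(u)$, attained at $x=1-\kappa(u)>0$. The rate tends to $1$ as $x\to0$, uniformly in $u$.

**Step 3: Lower bounds.** Choose $u_1,\dots,u_L$ from a fixed finite subset of $(-1,1)$, with $L^{-1}\sum_l\psi(u_l)$ negative and bounded away from zero. By (18), (19) and independence,
$$\mathbb P(i\text{ is misclustered})\ge\exp\Big(-d\sum_l\kappa(u_l)-o(Ld)\Big)-p_0 .$$
Taking all $u_l$ equal to a negative number close to zero proves the lower bound in (a).

If $p/q>e^2$, then $h>1$ and $\kappa''(0)=(1-h^2)/\cosh h<0$. Thus $\kappa(u)+\kappa(-u)<2\kappa(0)$ for some small $u>0$. Assign $u$ to $\lfloor L/2\rfloor$ layers, $-u$ to as many, and $0$ to a remaining layer if there is one. Then decrease all these values by a small constant. Since $\psi$ is odd and strictly increasing, and $\lfloor L/2\rfloor\ge L/3$, this proves (b).

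**Step 4: Upper bound.** Let $h\le\log2$ and $t=h\sqrt{u_0}/\cosh h$. We claim that $\kappa(u)+t\psi(u)\ge\kappa(0)$ on $[-1,1]$. Put $y=u/\sqrt{1+u^2/u_0}$. Since $\varphi(u)\ge u^2/2$, it suffices to show that
$$hu-\log(1+hy)\le u^2/2.\tag{20}$$

For $u\le0$, we have $y\ge u$. The left side of (20) is then at most
$$\sum_{j\ge2}\frac{|hu|^j}j\le u^2\big(-h-\log(1-h)\big)\le0.49\,u^2.$$
For $u>0$, put $x=u/\sqrt{u_0}$ and use $\log(1+hy)\ge hy-h^2y^2/2$. The left side of (20), divided by $u^2$, is at most
$$\frac h{\sqrt{u_0}}\cdot\frac x{1+x^2+\sqrt{1+x^2}}+\frac{h^2}{2(1+x^2)}\le0.9\min\Big\{\frac x2,\frac13\Big\}+\frac1{4(1+x^2)}.$$
This is at most $0.475$ for $x\le1/2$, and at most $0.5$ for $x\ge1/2$. The claim follows.

We also have $1-t\ge\kappa(0)$, because $h\sqrt{u_0}\le1$. Split $\mathbb Ee^{-td\psi_l}$ into three parts: the excluded event of Step 2, the event $N_++N_-<\alpha d$, and the remaining $O(d^2)$ values of $(N_+,N_-)$. Use $|\psi_l|\le1+o(1)$ on the first two parts and (18) on the third. Applying (19) and letting $\alpha\to0$ gives
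$$\mathbb Ee^{-td\psi_l}\le e^{-d(\kappa(0)-o(1))}.$$
Markov's inequality, independence and Step 1 complete the proof of (a). ∎

## Appendix F. Proof of the Minimax Lower Bound

Start from a labeling whose community sizes differ by at most one. Choose $k=\lceil m/I^*\rceil$ vertices of community $1$, and give them independent uniform labels in $\{1,2\}$. All resulting labelings satisfy the size constraint. Since $k=o(m)$, the loss between two of them is their Hamming distance divided by $n$. Projecting an estimator onto this family at most doubles its loss.

Reveal all labels except that of one chosen vertex. Let $f_1,f_2$ be the two possible laws of its edges. Put $\mathsf B=\sum\sqrt{f_1f_2}$, and let $f_*=\sqrt{f_1f_2}/\mathsf B$, which is a product measure. By Jensen's inequality, the Bayes error for this label is
$$\tfrac12\sum\min(f_1,f_2)\ge\tfrac12\,\mathsf B\exp\big(-\tfrac12\mathbb E_{f_*}|\log(f_1/f_2)|\big).$$

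In each layer, $(2+o(1))m$ edges have different laws under $f_1$ and $f_2$. Each contributes $(\frac12+o(1))(\sqrt{p_l}-\sqrt{q_l})^2$ to $-\log\mathsf B$. Hence $\mathsf B=e^{-(1+o(1))I^*}$.

Under $f_*$, the log-likelihood ratio of one such edge has mean and variance $O((\sqrt{p_l}-\sqrt{q_l})^2)$. The means for edges to communities $1$ and $2$ are opposite, and the two community sizes differ by $o(m)$. Thus $\mathbb E_{f_*}|\log(f_1/f_2)|=o(I^*)+O(\sqrt{I^*})$.

The Bayes risk is therefore at least $(k/4n)e^{-(1+o(1))I^*}$. Since $k/n\ge1/(KI^*)=e^{-o(I^*)}$, Proposition 3.1 follows. ∎
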